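# SHELL-HEDGE: THE MINIMAX REGRET OF DISTRIBUTED NON-STOCHASTIC SEQUENCE PREDICTION ON EVERY CONNECTED NETWORK

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies sequence prediction by $N$ networked agents, each observing the loss of a single expert. Let $n_v(d)$ count the experts whose losses need at least $d$ rounds to reach agent $v$, and let $\Gamma_v=\max_d d\ln n_v(d)$. We show that the minimax regret of $v$ over $T$ rounds is $(1+o(1))\,T\varphi(\Gamma_v/T)$ as $N\to\infty$, for an explicit function $\varphi$. The convergence is uniform over all connected graphs, agents and horizons. For $T\gg\Gamma_v$ this value is $(1+o(1))\sqrt{T\Gamma_v/2}$. One deterministic algorithm, *Shell-Hedge*, attains it for all agents and horizons at once. A randomized version has the same guarantee in expectation and communicates in only $O(\sqrt{T\Delta\ln N})$ rounds, where $\Delta$ is the diameter. For $T\gg\Delta\ln N$, this number of rounds is optimal up to an absolute constant.

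## 1. INTRODUCTION

Prediction with expert advice gives guarantees that need no statistical model of the data. A forecaster who sees the losses of all $N$ experts at once can run Hedge [2] and incur regret at most $\sqrt{(T/2)\ln N}$, and this constant is asymptotically optimal [3]. When the experts are spread over a network, their losses take time to reach the forecaster. We determine what this costs.

Sahu and Kar [1] studied this problem with one expert attached to each agent. For their *consensus+innovations* algorithm Dist-Hedge, they give the fixed-horizon regret bound

$$\sqrt{\frac{T\ln N}{2}\left(1+\frac{16N^{3/2}r}{1-r}\right)},\tag{1}$$

where $1-r$ is the spectral gap. Their bound for an unknown horizon is larger by $\sqrt2$. They leave open the regret attainable under a communication budget.

We replace (1) by the minimax regret itself, including its leading constant, for each agent of each connected graph (Theorems 4.1, 4.3 and 4.4). The upper bound comes from a new algorithm, which needs no horizon and sends at most $N$ numbers per link per round, as Dist-Hedge does. In spectral terms, the bracket in (1) becomes $O(\ln N/\sqrt{1-r})$. We then show that the leading constant survives when the network is silent in most rounds, and we find the regret under every communication budget up to absolute constants (Theorems 4.6 and 4.7).

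Two earlier results on delayed feedback already improve on (1) if losses are relayed through the network, as in [4]. Let $D_v$ be the largest distance from $v$ to another agent.

- Weinberger and Ordentlich [5] treat a common delay by interleaving copies of a forecaster (see also [6]), and obtain lower bounds from sequences that are constant on blocks. Their method gives regret about $\sqrt{(T/2)D_v\ln N}$. We always have $\Gamma_v\le D_v\ln N$, and the two can differ by a factor of order $\ln N/\ln\ln N$.
- Van der Hoeven and Cesa-Bianchi [7, Theorem 1] allow expert-dependent delays. With a suitable prior, their bound becomes $O(D_v+\sqrt{T(\Gamma_v+D_v\ln T)})$. We remove the $\ln T$, identify the constant, and prove a matching lower bound on every graph.

Nearly optimal spectral bounds are known for decentralized online convex optimization [8], with lower bounds on particular graphs. Without delays, Cai et al. recently attained the fixed-horizon constant at all times (as reported in [9]), so we do not claim that special case. For distributed convex losses and $C$ communication rounds, [10] gives an $\Omega(T/\sqrt C)$ lower bound. We obtain a faster rate in our model by communicating at random times against a sequence fixed in advance. Our trade-off resembles the one found in [11], up to logarithms, for a single forecaster with a switching budget. Among our tools, the mix loss (see [12]) and randomized telescoping sums (see [13]) are standard.

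Section 2 collects facts about a single forecaster with delays. Section 3 describes the network model and the algorithm. Section 4 states and proves the main results, and Section 5 concludes.

**Spectral Graph Theory.** The network is a simple undirected graph $G$ on $\{1,\dots,N\}$, $N\ge2$, with distance $\mathrm{dist}$ and diameter $\Delta$. A consensus matrix $\mathbf W$ is symmetric, satisfies $\mathbf W\mathbf 1=\mathbf 1$, and has zero entries at distinct non-adjacent pairs. We write $r=\|\mathbf W-\frac1N\mathbf 1\mathbf 1^\top\|$. The constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

## 2. ONLINE LEARNING: SEQUENCE PREDICTION

In round $t$, expert $i$ predicts $f_{i,t}\in\mathcal D$. Once the outcome $y_t$ is known, it incurs the loss $\ell_{i,t}=l(f_{i,t},y_t)$. Put $L_{i,t}=\sum_{s\le t}\ell_{i,s}$, with $\ell_{i,s}=0$ for $s\le0$. We keep the assumptions of [1].

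**Assumption A1.** *For each outcome $y$, the function $l(\cdot,y)$ is convex with values in $[0,1]$.*

**Assumption A2.** *The set $\mathcal D$ is convex.*

A forecaster with probability vector $w_t$ predicts $\sum_iw_t(i)f_{i,t}$. By Jensen's inequality, its regret is at most

$$\mathrm{Reg}_T=\sum_{t=1}^T\langle w_t,\ell_t\rangle-\min_iL_{i,T}.\tag{2}$$

Equality holds when $\mathcal D$ is the simplex, the experts predict its vertices, and $l(w,y)=\langle w,y\rangle$ with $y\in[0,1]^N$. We therefore work with (2) and arbitrary $\ell_t\in[0,1]^N$.

Let $\mathrm{kl}(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$. For $x,\eta>0$, define

$$\varphi(x)=\max\{q-p:\ \mathrm{kl}(p,q)\le x\},\qquad c(\eta)=\max\left\{q-p-\frac{\mathrm{kl}(p,q)}{\eta}\right\},\tag{3}$$

where $p,q$ range over $[0,1]$. Up to normalization, $\varphi$ is the inverse of Vajda's sharp form of Pinsker's inequality [14].

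**Lemma 2.1.**

*(a) The map $c$ is an increasing bijection from $(0,\infty)$ to $(0,1)$, and $c(\eta)\le\eta/8$. If $c(\eta)\le1/9$, then $\eta\le9c(\eta)$.*

*(b) We have $\varphi(x)=\min_{\eta>0}\{x/\eta+c(\eta)\}$. In particular, $\varphi$ is nondecreasing and $\varphi(ax)\le a\varphi(x)$ for $a\ge1$.*

*(c) We have $\varphi(x)\sim\sqrt{x/2}$ as $x\to0$, and for all $x>0$,*

$$\max\{1-e^{-x},\ \tfrac12\min(1,\sqrt x)\}\le\varphi(x)\le\min\{1,\sqrt{x/2}\}.$$

*Proof:* The maxima in (3) are attained, since $\mathrm{kl}$ is lower semicontinuous. They are less than $1$, since $\mathrm{kl}(0,1)=\infty$. Pinsker's inequality $\mathrm{kl}(p,q)\ge2(q-p)^2$ gives the upper bounds $\eta/8$ and $\sqrt{x/2}$. Taking $p=0$ gives $\varphi(x)\ge1-e^{-x}$ and $c(\eta)\to1$ as $\eta\to\infty$. The rest of (c) follows because $\mathrm{kl}(\frac12-\epsilon,\frac12)$ is at most $4\epsilon^2$ and equals $2\epsilon^2+O(\epsilon^4)$.

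Minimizing over $p$ gives

$$\min_p\{p+\mathrm{kl}(p,q)/\eta\}=-\eta^{-1}\ln(1-q+qe^{-\eta}).\tag{4}$$

With $q=\frac12$, this yields $c(\eta)\ge\eta^{-1}\ln\cosh(\eta/2)>0$, which is at least $\eta/9$ for $\eta\le1$. A maximizer for $c(\eta)$ thus has $\mathrm{kl}(p,q)>0$, so $c$ is strictly increasing. It is convex in $1/\eta$, hence continuous. This proves (a).

Part (b) is Lagrangian duality. The function $\mathrm{kl}$ is jointly convex and $p=q=\frac12$ is strictly feasible, so an optimal multiplier $1/\eta$ exists. It is nonzero because $\varphi(x)<1$. ∎

For a set $S$ of experts and an integer $m\ge1$, let $H(S,m,\eta)$ be Hedge interleaved as in [5]:

$$x_t(i)\propto\exp\Big(-\eta\sum_{j\ge1}\ell_{i,t-jm}\Big)\quad(i\in S),\qquad x_t(i)=0\quad(i\notin S).$$

It uses only losses up to round $t-m$, and $e^{-\eta}x_{t-m}\le x_t\le e^{\eta}x_{t-m}$ coordinatewise. Define its *score* by $F_t=0$ for $t\le0$ and, for $t\ge1$,

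$$F_t-F_{t-1}=c(\eta)-\frac1\eta\ln\sum_ix_t(i)e^{-\eta\ell_{i,t}}.$$

**Lemma 2.2.** *For $t\ge1$:*

*(a) $\langle x_t,\ell_t\rangle\le F_t-F_{t-1}\le2$;*

*(b) $F_t\le L_{i,t}+m\ln|S|/\eta+tc(\eta)$ for each $i\in S$;*

*(c) $F_t-tc(\eta)$ is nonincreasing in $\eta$.*

*Proof:* Put $q=\langle x_t,\ell_t\rangle$. By convexity, $e^{-\eta}\le\sum_ix_t(i)e^{-\eta\ell_{i,t}}\le1-q+qe^{-\eta}$. Together with (3) and (4), this gives (a).

Let $L^a_{i,t}$ be the part of $L_{i,t}$ from rounds congruent to $a$ modulo $m$. Telescoping within each residue class gives

$$F_t-tc(\eta)=\sum_{a=1}^m-\frac1\eta\ln\Big(\frac1{|S|}\sum_{i\in S}e^{-\eta L^a_{i,t}}\Big).$$

Keeping one term of each inner sum proves (b). The power mean inequality proves (c). ∎

## 3. DISTRIBUTED SEQUENCE PREDICTION

Each round $t$ has three stages. First, every agent $v$ chooses weights $w_{v,t}$, from which a genie forms its prediction. Next, every agent $i$ observes $\ell_{i,t}$. Finally, neighbors may exchange messages. The round is *active* if a message is sent anywhere in the network.

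A *protocol* computes each agent's weights and messages from $G$, the losses of its own expert, the messages it has received, and possibly shared random bits. Message sizes are unrestricted. As in Dist-Hedge, reports from the genie are not used to compute weights or messages, and our lower bounds refer to this information pattern. The loss sequence does not depend on the random bits.

Let $\mathrm{Reg}_{v,T}$ denote (2) for agent $v$, and define the minimax regret

$$R^*_{v,T}=\inf_{\text{protocols}}\ \sup_{\ell_1,\dots,\ell_T}\mathbb E\,\mathrm{Reg}_{v,T}.$$

The infimum allows protocols designed for this one agent and this one horizon.

**Assumption A3.** *The graph $G$ is connected.*

Put $d_{v,i}=\max\{1,\mathrm{dist}(v,i)\}$. Information travels one link per round, so $w_{v,t}$ can depend on $\ell_{i,s}$ only if $s\le t-d_{v,i}$. Define

$$D_v=\max_id_{v,i},\qquad n_v(d)=|\{i:d_{v,i}\ge d\}|,\qquad\Gamma_v=\max_{d\in\{1,\dots,D_v\}}d\ln n_v(d),$$

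and set $h_v=\Gamma_v/D_v$ and $J_v=\lceil h_v\rceil+3$. We drop the index $v$ when the agent is fixed.

Clearly $\ln(D+1)\le\ln N\le\Gamma\le D\ln N$. A shortest path of length $D$ from $v$ shows that $n(\lceil D/2\rceil)\ge(D+1)/2$, so $h\ge\frac12\ln\frac{D+1}2$. These inequalities imply

$$h>0.4,\qquad4\le J\le\min\{11h,N^3\},\qquad D\le2e^{2h},\qquad\ln N\le hD\le e^{3h}.\tag{5}$$

In particular, $J\ge\frac13\ln\ln N$ on every connected graph.

**The Shell-Hedge algorithm.** There are four components.

*Relaying.* The losses of expert $i$ travel along a fixed shortest-path tree rooted at $i$. In an active round, each agent passes on everything it has not yet passed on. In the deterministic algorithm all rounds are active, and each link carries at most $N$ numbers per round.

*Shells.* Agent $v$ partitions the experts into the nonempty sets among

$$S_k=\{i:\lfloor J\log_2d_{v,i}\rfloor=k\},\qquad k\ge0.$$

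By (5), there are at most $1+J(1+3h)\le3J^2$ shells. Let $m_k$ be the largest delay in $S_k$. If $d$ is the smallest, then $|S_k|\le n(d)$ and $m_k\le2^{1/J}d\le(1+1/J)d$. Hence

$$m_k\ln|S_k|\le g_k:=\min\{m_k\ln N,\ (1+1/J)\Gamma\}.\tag{6}$$

*Pool.* For $\tau=1,2,4,\dots$, epoch $\tau$ consists of the rounds $\tau\le t<2\tau$. Its pool contains the forecasters $H(S_k,m_k,\eta_b)$, indexed by $b=(k,j)$ with $1\le j\le J-1$, where

$$c(\eta_b)=\frac jJ\,\theta_{k,\tau},\qquad\theta_{k,\tau}=\min\{1,\sqrt{g_k/\tau}\}.\tag{7}$$

The pool has at most $J^4$ members. Their weights $x^b_t$ and scores $F^b_t$ are computed from round $1$, so no data are discarded when an epoch begins.

*Aggregation.* In epoch $\tau$, the agent plays

$$w_t=\sum_b\pi_t(b)\,x_t^b,\qquad\pi_t(b)\propto\exp(-\beta F^b_{t-2D}),\qquad\beta=\sqrt{\frac{2\ln J}{D\tau}}.\tag{8}$$

Every loss used in (8) has reached the agent by round $t$.

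The key inequality is (6). A distant shell has a long delay but few experts, so learning within any one shell costs only about $\sqrt{T\Gamma/2}$. The full delay $D$ is paid when choosing among pool members, and the logarithm of their number is much smaller than $\Gamma/D$.

## 4. MAIN RESULTS

We begin with a regret bound that holds uniformly over time.

**Theorem 4.1.** *Under Assumptions A1–A3, for every loss sequence, every agent $v$ and every $T\ge1$, Shell-Hedge satisfies*

$$\mathrm{Reg}_{v,T}\le T\varphi(\Gamma_v/T)+23\sqrt{TD_v\ln J_v}\le\sqrt{T\Gamma_v/2}+23\sqrt{TD_v\ln J_v}.$$

*Proof:* Let $M^\tau_t$ be the minimum of $F^b_t$ over the pool of epoch $\tau$. Since $\Gamma\le JD$, $g_k\le5\Gamma/4$ and $J\ge4$, we have

$$\sqrt{2g_k}/J\le0.8\sqrt D,\qquad\sqrt{\Gamma/2}\,/J\le0.36\sqrt D.\tag{9}$$

*Step 1: one epoch.* Put $a_t(b)=F^b_t-F^b_{t-1}\in[0,2]$. By Lemma 2.2(a), $\langle w_t,\ell_t\rangle\le\langle\pi_t,a_t\rangle$. Define

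$$\Phi_t=-\frac1\beta\ln\sum_be^{-\beta F_t^b},\qquad\bar\pi_t(b)\propto e^{-\beta F^b_t}.$$

Then $M_t^\tau-4\ln J/\beta\le\Phi_t\le M^\tau_t$. Jensen's inequality gives

$$\Phi_t-\Phi_{t-1}=\frac1\beta\ln\sum_b\bar\pi_t(b)e^{\beta a_t(b)}\ge\langle\bar\pi_t,a_t\rangle.$$

Let $Y(b)=F^b_t-F^b_{t-2D}\in[0,4D]$. The distributions proportional to $\pi_te^{-\rho Y}$, for $0\le\rho\le\beta$, join $\pi_t$ to $\bar\pi_t$. Along this path, the mean of $a_t$ has derivative $-\mathrm{Cov}(a_t,Y)$. The two standard deviations are at most $1$ and $2D$, so

$$\langle\pi_t,a_t\rangle\le\langle\bar\pi_t,a_t\rangle+2D\beta.$$

Summing, we obtain for $\tau\le t'<2\tau$

$$\sum_{t=\tau}^{t'}\langle w_t,\ell_t\rangle\le M^\tau_{t'}-M^\tau_{\tau-1}+\frac{4\ln J}\beta+2D\beta\tau=M^\tau_{t'}-M^\tau_{\tau-1}+\sqrt{32D\tau\ln J}.\tag{10}$$

*Step 2: changing the pool.* Let $\tau\ge2$, and let $M^\tau_{\tau-1}$ be attained by shell $k$ with rate $\eta$. Since $\theta_{k,\tau}\le\theta_{k,\tau/2}$, the previous pool contains shell $k$ with a rate $\eta'\ge\eta$ such that $c(\eta')\le c(\eta)+\theta_{k,\tau/2}/J$. By Lemma 2.2(c) and (9),

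$$M^{\tau/2}_{\tau-1}-M^\tau_{\tau-1}\le\tau\theta_{k,\tau/2}/J\le0.8\sqrt{D\tau}.\tag{11}$$

From now on, let $\tau$ be the epoch containing $T$. Add (10) and (11) over all epochs up to $\tau$, using $M^1_0=0$ and $\sum_{j\ge0:\,2^j\le T}2^{j/2}\le3.42\sqrt T$. This gives

$$\sum_{t=1}^T\langle w_t,\ell_t\rangle\le M_T^\tau+19.4\sqrt{DT\ln J}+2.74\sqrt{DT}.\tag{12}$$

*Step 3: the best expert.* Let a best expert $i$ lie in $S_k$. Write $\theta=\theta_{k,\tau}$, and let $\eta^*$ attain the minimum in Lemma 2.1(b) for $x=g_k/T$.

If $c(\eta^*)\le(1-1/J)\theta$, the pool contains shell $k$ with a rate $\eta\ge\eta^*$ such that $c(\eta)\le c(\eta^*)+\theta/J$. Lemma 2.2(b) and (6) then give

$$M_T^\tau-L_{i,T}\le T\varphi(x)+T\theta/J.\tag{13}$$

Suppose instead that $c(\eta^*)>(1-1/J)\theta$. We have $c(\eta^*)\le\varphi(x)\le\sqrt{g_k/(2\tau)}$ and $1-1/J>1/\sqrt2$, which forces $\theta=1$. Thus $\varphi(x)>1-1/J$. The right side of (13) then exceeds $T$, and so bounds the regret directly.

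Finally, Lemma 2.1, (9) and $\tau>T/2$ give

$$T\varphi(x)+T\theta/J\le T\varphi(\Gamma/T)+\frac{\sqrt{\Gamma T/2}+\sqrt{2g_kT}}J\le T\varphi(\Gamma/T)+1.16\sqrt{DT}.$$

The theorem follows from (12), since $19.4+3.9/\sqrt{\ln4}<23$. ∎

The converse needs an estimate for minima of binomials that is uniform in all parameters. Estimates like part (b) below are well known (see [15]).

**Lemma 4.2.** *Let $X_1,\dots,X_n$ be independent $\mathrm{Bin}(u,q)$ variables with $u\ge1$, and let $Z=\min_iX_i$.*

*(a) If $p\le q$ and $u\,\mathrm{kl}(p,q)\le\ln n$, then $\mathbb EZ\le up+4\sqrt u$.*

*(b) If $q=\frac12$ and $n\ge2$, then $u/2-\mathbb EZ\ge\kappa\min\{u,\sqrt{u\ln(2n)}\}$, where $\kappa=1/65$. This also holds for $n=1$ if $Z$ is replaced by $\min\{X_1,u/2\}$.*

*Proof:* (a) Let $p'=\lceil up\rceil/u$. If $p'\ge q$, then $\mathbb EZ\le uq\le up+1$. Otherwise $\mathrm{kl}(p',q)\le\mathrm{kl}(p,q)$.

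When the mean of a binomial is an integer, it is a median [16]. With Chebyshev's inequality, this shows that $\mathrm{Bin}(u,p')$ gives mass at least $\frac14$ to $[up',up'+\sqrt u]$. The likelihood ratio of $\mathrm{Bin}(u,q)$ to $\mathrm{Bin}(u,p')$ is increasing, and at $up'$ it equals $e^{-u\,\mathrm{kl}(p',q)}\ge1/n$. Each $X_i$ therefore lies in that interval with probability at least $1/(4n)$, and

$$\mathbb P(Z\le up'+\sqrt u)\ge1-e^{-1/4}>1/5.$$

The variable $Z$ is a function of $u$ independent Bernoulli vectors, and changing one vector changes $Z$ by at most $1$. The Efron–Stein inequality gives $\mathrm{Var}\,Z\le u/4$. By Chebyshev's inequality,

$$\mathbb EZ\le up'+\sqrt u+\sqrt{5u/4}\le up+4\sqrt u.$$

(b) Put $\gamma=u/2-\mathbb EZ$. For $n\ge2$, we have $\gamma\ge\frac12\mathbb E|X_1-X_2|\ge\frac12\mathbb E|X_1-u/2|$. For $n=1$, $\gamma$ equals the last expression. Khintchine's inequality $\mathbb E|2X_1-u|\ge\sqrt{u/3}$ gives $\gamma\ge\sqrt u/7$.

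Part (a) and Lemma 2.1(c) give $\min\{u,\sqrt{u\ln n}\}\le2\gamma+8\sqrt u$. Hence $\min\{u,\sqrt{u\ln(2n)}\}\le2\gamma+9\sqrt u\le65\gamma$. ∎

**Theorem 4.3.** *Under Assumption A3, for every agent $v$, every $T\ge1$ and every $d\in\{1,\dots,D_v\}$,*

$$R^*_{v,T}\ge T\varphi(\Gamma_v/T)-5\sqrt{TD_v},\tag{14}$$

$$R^*_{v,T}\ge\tfrac\kappa2\min\Big\{T,\sqrt{Td\ln(2n_v(d))}\Big\}.\tag{15}$$

*Proof:* For (14), choose $d$ attaining $\Gamma$, and put $S=\{i:d_{v,i}\ge d\}$ and $n=|S|$. If $T<d$, the right side of (14) is negative and zero losses suffice. Otherwise let $u=\lfloor T/d\rfloor$, and let $(p,q)$ attain $\varphi((\ln n)/u)$.

Form $u$ blocks of $d$ rounds. In each block, every expert in $S$ draws an independent Bernoulli$(q)$ loss and keeps it throughout the block. The other experts have loss $1$. After the last block, all losses are zero.

No draw can reach $v$ before its block ends, so $v$ has expected loss at least $duq$. By Lemma 4.2(a) and $(\ln n)/u\ge\Gamma/T$, its expected regret is at least

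$$du(q-p)-4d\sqrt u\ge(T-d)\varphi(\Gamma/T)-4\sqrt{dT}\ge T\varphi(\Gamma/T)-5\sqrt{dT}.$$

Some fixed loss sequence does at least as well as this average.

For (15), use the given $d$ and $u=\lfloor T/\lambda\rfloor$ blocks of length $\lambda=\min\{d,T\}$. Take $q=\frac12$, and give loss $\frac12$ to the experts outside $S$. The agent's expected loss is $\lambda u/2$. By Lemma 4.2(b), its expected regret is at least $\kappa\lambda\min\{u,\sqrt{u\ln(2n)}\}$. If $\lambda=d$, this implies (15) because $\lambda u\ge T/2$. If $\lambda=T$, it is at least $\kappa T/2$. ∎

The two theorems match, which gives the central result of the paper.

**Theorem 4.4.** *For every connected graph, every agent $v$ and every $T\ge1$, we have $R^*_{v,T}=\Theta(\min\{T,\sqrt{T\Gamma_v}\})$ and*

$$\left|\frac{R^*_{v,T}}{T\varphi(\Gamma_v/T)}-1\right|=O\left(\frac{\ln J_v}{\sqrt{J_v}}\right).\tag{16}$$

*Both statements also hold for the worst-case regret of Shell-Hedge in place of $R^*_{v,T}$. The right side of (16) tends to zero as $N\to\infty$, uniformly in $G$, $v$ and $T$.*

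*Proof:* By (5), $D\ln J=O(\Gamma)$. The first statement therefore follows from Theorem 4.1, the trivial bound $T$, and (15).

For (16), put $T_0=\Gamma/\ln J$. If $T\ge T_0$, Lemma 2.1(c) gives $T\varphi(\Gamma/T)\ge\frac12\sqrt{T\Gamma/\ln J}$. The error terms in Theorem 4.1 and (14) are then at most $46(\ln J)/\sqrt h$ times $T\varphi(\Gamma/T)$.

If $T<T_0$, then $1-1/J\le\varphi(\Gamma/T)\le1$, and the trivial bound $T$ gives the upper estimate. For the lower estimate, choose an integer $k$ with $T_0\le kT\le2T_0$. Restarting a protocol every $T$ rounds shows that $R^*_{v,kT}\le kR^*_{v,T}$. By (14),

$$\frac{R^*_{v,T}}T\ge\varphi\Big(\frac{\Gamma}{kT}\Big)-5\sqrt{\frac D{kT}}\ge1-\frac1{\sqrt J}-5\sqrt{\frac{\ln J}h}.$$

It remains to use $h\ge J/11$ and $J\ge\frac13\ln\ln N$. ∎

The convergence guaranteed by (16) can be slow, and we have not optimized the lower-order constants. The following cases illustrate the leading term.

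- On the complete graph, $\Gamma_v=\ln N$, and we recover the centralized constant.
- At an end of a path, $\Gamma_v\sim N\ln N$. The corresponding quantity in (1) has order $N^{7/2}\ln N$.
- On the $k$-dimensional hypercube, $\Gamma_v\sim k^2\max_{x\ge1/2}x\,\mathrm H(x)\approx0.617\,D_v\ln N$, where $\mathrm H$ is the binary entropy in nats. Treating all delays as equal gives the wrong constant even here.
- Attach a path of length $\lfloor\ln N/\ln\ln N\rfloor$ to the center $v$ of a star. For large $N$, we have $\Gamma_v=\ln N$, while $D_v\ln N\sim(\ln N)^2/\ln\ln N$.

For a direct comparison with (1), we use the Chebyshev polynomial argument of [17].

**Corollary 4.5.** *If $G$ has a consensus matrix with $0<r<1$, then*

$$\Gamma_v\le\ln N\left(1+\frac{\ln(4N)}{\sqrt{8(1-r)}}\right).$$

*Consequently, Shell-Hedge has regret $O\big((1-r)^{-1/4}\sqrt T\ln N\big)$.*

*Proof:* Define $\alpha>0$ by $\cosh\alpha=1/r$. Since $\cosh\alpha\le e^{\alpha^2/2}$, we have $\alpha\ge\sqrt{2(1-r)}$.

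The term $d=1$ in $\Gamma_v$ equals $\ln N$. For $2\le d\le D_v$, put $S=\{i:d_{v,i}\ge d\}$ and $y=\ln|S|$. The rescaled Chebyshev polynomial $P$ of degree $d-1$ satisfies $P(1)=1$ and $|P|\le1/\cosh((d-1)\alpha)$ on $[-r,r]$. Hence

$$0=\mathbf e_v^\top P(\mathbf W)\mathbf 1_S\ge|S|/N-2\sqrt{|S|}\,e^{-(d-1)\alpha}.$$

This gives $dy\le y+y(\ln(2N)-y/2)/\alpha$. The right side increases on $[0,\ln N]$, and its value at $\ln N$ gives the claim. ∎

We now turn to communication budgets. The next result removes most active rounds without changing the expected weights. Losses are relayed in batches, so the saving is in rounds and the total volume does not increase.

**Theorem 4.6.** *Under Assumptions A1–A3, there is a protocol with shared randomness whose weights $\hat w_{v,t}$ satisfy $\mathbb E\hat w_{v,t}=w_{v,t}$ for every fixed loss sequence and all $v,t$, where $w_{v,t}$ is given by (8). For every $T$, it surely has $O(\sqrt{T\Delta\ln N})$ active rounds among the first $T$. In particular, its expected regret obeys Theorem 4.1.*

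*Proof:* Call a sequence $(x_t)$ of probability vectors *$(m,\eta)$-stable at $v$* if two conditions hold:

- $x_t$ is determined by the losses $\ell_{i,s}$ with $d_{v,i}\le m$ and $s\le t-m$;
- $e^{-\eta}x_{t-m}\le x_t\le e^\eta x_{t-m}$ coordinatewise.

*Step 1: one stable sequence.* A *$(\sigma,B)$-schedule* on an interval $I$ divides $I$ into frames, each made of $B$ slots of $\sigma$ rounds. The last frame may extend beyond $I$. In each frame, mark the first slot and one slot drawn uniformly from all $B$. For every $t\in I$ in a marked slot, activate the positive rounds among $t-\sigma,\dots,t-1$. The number of rounds activated is at most

$$4\sigma\lceil|I|/(\sigma B)\rceil\le4|I|/B+4\sigma.\tag{17}$$

Suppose that $m\le\sigma\le2m$, and that $B=1$ or $B\eta\le\frac14$. For $t\in I$, let $t_0$ be the earliest round in its frame congruent to $t$ modulo $m$. Define

$$\hat x_t=x_{t_0}+B\sum_s(x_s-x_{s-m}),\tag{18}$$

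where the sum is over the rounds $s$ of the drawn slot with $t_0<s\le t$ and $s\equiv t\pmod m$.

The round $t_0$ and these rounds $s$ lie in marked slots, so each is preceded by enough active rounds for $v$ to compute its term. Every round of the frame lies in the drawn slot with probability $1/B$. Telescoping therefore gives $\mathbb E\hat x_t=x_t$.

We check that $\hat x_t$ is a probability vector. Its entries sum to $1$, and $\hat x_t=x_t$ if $B=1$. Otherwise the sum in (18) has at most two terms. A frame has at most $2Bm$ rounds, so each term is at least $-\eta x_{s-m}\ge-\eta e^{2B\eta}x_{t_0}$. Thus

$$\hat x_t\ge(1-2B\eta e^{2B\eta})x_{t_0}\ge0.$$

*Step 2: all sequences together.* On epoch $\tau$, run independent schedules, common to all agents, for each power of two $\sigma<4\Delta$. Use

$$B=\max\{1,\lfloor1/(36\epsilon)\rfloor\},\qquad\epsilon=\sqrt{(\sigma\ln N)/\tau}.$$

A sequence with lag $m$ uses the schedule with $\sigma=2^{\lceil\log_2m\rceil}$.

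The sequence $x^b_t$ is $(m_k,\eta_b)$-stable, and $\pi_t$ is $(2D,4D\beta)$-stable. Suppose that the relevant schedule has $B>1$, so that $\epsilon\le1/72$.

- For $x^b_t$, (6) and (7) give $c(\eta_b)\le\epsilon$. Hence $\eta_b\le9\epsilon$ by Lemma 2.1(a).
- For $\pi_t$, the bounds $2D\le\sigma$ and $J\le N^3$ give $4D\beta=\sqrt{32D(\ln J)/\tau}\le9\epsilon$.

Since $9\epsilon B\le\frac14$, Step 1 applies to all these sequences. Play $\hat w_t=\sum_b\hat\pi_t(b)\hat x^b_t$. Because $m_k\le D$, the sequence $\pi_t$ uses a different schedule from every $x^b_t$. Independence gives $\mathbb E\hat w_t=w_t$.

*Step 3: counting.* We have $B\ge1/(72\epsilon)$. Summing (17) over $\sigma$ shows that epoch $\tau$ activates $O(\sqrt{\tau\Delta\ln N}+\Delta)$ rounds. All of them precede round $2\tau$, and $\min\{\tau,\Delta\}\le\sqrt{\tau\Delta}$, so their number is $O(\sqrt{\tau\Delta\ln N})$. The sum over $\tau\le T$ is geometric. Later epochs activate only rounds after $T-4\Delta$, which adds at most $\min\{T,4\Delta\}\le2\sqrt{T\Delta}$ rounds. ∎

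Let $R^*_T(C)$ be the infimum of $\max_v\sup_\ell\mathbb E\,\mathrm{Reg}_{v,T}$ over protocols with at most $C$ expected active rounds on every loss sequence. These protocols may choose when to communicate from the data, and may signal by staying silent.

**Theorem 4.7.** *For every connected graph and all $T,C\ge1$,*

$$R^*_T(C)=\Theta\left(\min\left\{T,\ \sqrt{T\Delta\ln N}+\frac{T\Delta\ln N}C\right\}\right).$$

*Proof:* *Upper bound.* If $C<8\Delta$, the trivial bound $T$ suffices. Otherwise let every agent use $H(\{1,\dots,N\},\Delta,\eta)$. By Lemmas 2.1 and 2.2, its regret is at most $\Delta\ln N/\eta+\eta T/8$.

If $C\ge T$, activate every round and take $\eta=\sqrt{8\Delta(\ln N)/T}$. If $C<T$, apply (18) with

$$\sigma=m=\Delta,\qquad B=\lceil8T/C\rceil\le9T/C,\qquad\eta=\min\Big\{\sqrt{8\Delta(\ln N)/T},\ \frac1{4B}\Big\}.$$

By (17), at most $C$ rounds are active. The expected regret is at most $\sqrt{(T/2)\Delta\ln N}+36T\Delta(\ln N)/C$.

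*Lower bound.* Put $d=\lceil\Delta/2\rceil$, and take two vertices at distance $\Delta$. Every vertex is at distance at least $d$ from one of them. Hence one of them, say $v$, has a set $S$ of at least $N/2$ vertices at distance at least $d$. Inequality (15) gives the bound $\Omega(\min\{T,\sqrt{T\Delta\ln N}\})$.

It remains to prove the bound $\Omega(T(\ln N)/z)$, where $z=\max\{\ln N,4C/(\kappa d)\}$. Let $u=\lceil z^2/\ln N\rceil$, so that $z\le u\le2z^2/\ln N$. If $u>T$, then $T(\ln N)/z\le\min\{T,\sqrt{T\ln N}\}$, and the previous bound suffices.

Otherwise form $u$ blocks of length $\lambda=\lfloor T/u\rfloor$. In each block, the experts in $S$ keep independent fair binary losses, and the others have loss $\frac12$. Later losses are zero. By Lemma 4.2(b), the best expert has expected loss at most $\lambda(u/2-\kappa z)$.

Fix a block, the protocol's random bits, and all earlier losses. Compare the executions produced by two values of this block's draws. Initially, only agents in $S$ can distinguish them. In a round that is silent in both executions, no further agent can learn the difference. In any other round, the difference spreads by at most one link. Thus, if both executions have fewer than $d/2$ active rounds in the block, $v$ plays the same weights in both throughout the block.

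Let $A$ be the number of active rounds in the block. We have shown that, unless $A\ge d/2$, agent $v$ plays a sequence of weights that does not depend on the block's draws. That sequence has expected loss $\lambda/2$. The expected loss of $v$ in the block is therefore at least

$$\lambda/2-\lambda\,\mathbb P(A\ge d/2)\ge\lambda/2-2\lambda\,\mathbb EA/d.$$

Summing over the blocks and using $\lambda\ge T/(2u)$, we obtain

$$\mathbb E\,\mathrm{Reg}_{v,T}\ge\lambda\Big(\kappa z-\frac{2C}d\Big)\ge\frac{\lambda\kappa z}2\ge\frac{\kappa T\ln N}{8z}.\qquad∎$$

Recall that $\Gamma_v\le\Delta\ln N$. Once $T$ exceeds a large multiple of $\Delta\ln N$, Theorem 4.7 shows that keeping all agents within a constant factor of their minimax regrets requires $\Omega(\sqrt{T\Delta\ln N})$ active rounds. By Theorem 4.6, this order already suffices for the exact leading constants.

## 5. CONCLUSION

We have determined, to first order in large networks, the minimax regret of each agent in the prediction problem of [1], on every connected graph and at every horizon. The graph enters only through $\Gamma_v=\max_d d\ln n_v(d)$. Shell-Hedge attains this value for all agents and horizons simultaneously, and its randomized version does so in expectation with the optimal order of communication rounds. Two questions remain open: the true size of the error term in (16), and the minimax regret when agents may also learn from the losses reported by the genie.
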